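# Limits of Surrogate-Variable Inference with High-Dimensional Responses and Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate effects in latent variable models are commonly tested by estimating one set of latent scores and treating it as observed in a debiased regression. We determine when any construction of the scores can make this procedure valid. There are $n$ subjects, $p\ge n^2$ covariates and $q=o(n)$ responses, of which at most $s_q=o(q)$ have nonzero covariate effects. For Gaussian responses with known variance, strong factors, sparse effects and a sparse precision matrix, valid scores exist if and only if $q^2\gg s_q\log p$. If also $q\gg\sqrt n$, valid scores that ignore the covariates exist if and only if $q^4\gg ns_q^3\log(q/s_q)$. We compute such scores in polynomial time when $q^3\gg ns_q^2$. Beyond that range, they would solve a sparse principal component problem on which low-degree polynomials provably fail. The first lower bound extends to score tests for logistic and Poisson responses, under an accuracy condition on the fit. We also give a counterexample to the asymptotic normality theorem of Ouyang et al. (2026) as stated.

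*Keywords:* Latent Confounders; Debiased Lasso; Lower Bounds; Sparse Principal Components; Differential Item Functioning

## 1 Introduction

The debiased lasso gives confidence intervals for single coefficients in sparse regression (Zhang and Zhang, 2014; van de Geer et al., 2014). In educational testing and genomics, some of the required regressors are latent, but each subject supplies many responses that measure them. A standard strategy estimates the latent variables once and uses these scores, or surrogate variables, in every later regression (Leek and Storey, 2008).

Most theory for latent variable adjustment gives sufficient conditions for particular procedures. Wang et al. (2017) and McKennan and Nicolae (2019) treat low-dimensional covariates, and Bing et al. (2024) treat high-dimensional linear models. Huang and Gu (2026) analyze gradient descent for generalized factor models without covariates. In the negative direction, Dahl et al. (2019) show that principal components absorb part of a covariate's effect and create false positives. These results leave open whether such bias is a defect of particular scores or of the strategy itself.

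Our starting point is Ouyang et al. (2026). They fit a covariate-free factor model, alternate between lasso and latent variable updates, and then debias. Their error bound for the initial scores depends on the number $s_q$ of affected responses. Inserting it into their normality theorem requires at least $q\gg s_q\sqrt n$, and they name the initial estimator as a target for improvement. We ask how far this requirement can be lowered by better covariate-free scores, and how far by any scores at all. Table 1 gives the answers.

| Scores | Condition on $q$ | Status |
|---|---|---|
| Ouyang et al. (2026) | $q\gg s_q\sqrt n$ | needed by their bounds |
| Covariate-free, polynomial time | $q\gg n^{1/3}s_q^{2/3}$ | sufficient; necessary if a sparse PCA problem is hard |
| Covariate-free | $q\gg \{ns_q^3\log(q/s_q)\}^{1/4}$ | necessary and sufficient |
| Arbitrary | $q\gg (s_q\log p)^{1/2}$ | necessary and sufficient |
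| Recomputed for each covariate | no further condition | sufficient |

*Table 1: Conditions for valid inference. Rows 2–5 concern Gaussian responses under Assumptions 1–2. Rows 2–3 also assume $q\gg\sqrt n$.*

For example, take $q=n^{0.7}$. Up to logarithms, the first four rows tolerate $n^{0.2}$, $n^{0.55}$, $n^{0.6}$ and $n^{0.7}$ affected responses.

The last two rows differ. Every covariate can be tested validly, although no single set of scores may serve them all. This is a failure of a plug-in property in the spirit of Bickel and Ritov (2003).

The closest precedent for rows 2–3 is the work of Canonne et al. (2023) on robust mean testing. Their sample complexities contain the same powers of the contamination fraction, with $n$ as the dimension and $q$ as the sample size. Their task is to test whether a mean is zero. Ours is to produce scores for a covariate that has not been seen, and it requires a separate reduction.

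Section 2 sets up the problem, Section 3 constructs the scores, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_{\max}$ for entrywise norms. For a matrix $A$, $A_{j\cdot}$ is a row, $A_{\cdot k}$ is a column, and $A_T$ keeps the rows in $T$. The indicator vector of a set $S$ is $\mathbf 1_S$. We write $a\gg b$ for $b=o(a)$, and "w.h.p." for "with probability tending to one". Throughout, $\alpha=s_q/q$.

## 2 Model Setup

### 2.1 Latent Variable Model and Surrogate Rules

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=XB^\top+U\Gamma^\top+E\in\mathbb R^{n\times q}.\tag{1}$$
The matrix $U\in\mathbb R^{n\times K}$ is latent, and $K$ is fixed and known. The rows $Z_i$ of $[X,U]$ are i.i.d. with mean zero. The entries of $E$ are i.i.d. $N(0,1)$ and independent of $[X,U]$. Let $\beta_j,\gamma_j$ be the rows of $B,\Gamma$, and $y_j,x_k$ the columns of $Y,X$.

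A *surrogate rule* is any measurable, possibly randomized, map from $(Y,X)$ to $\hat U\in\mathbb R^{n\times K'}$, with $K'$ fixed. It is *covariate-free* if it does not use $X$.

Let $Q$ project onto the orthogonal complement of the columns of $\hat U$. Compute
$$\hat\beta_j\in\arg\min_b\frac{\|Q(y_j-Xb)\|^2}{2n}+\lambda\|b\|_1,\qquad \hat w_k\in\arg\min_w\frac{\|Q(x_k-X_{-k}w)\|^2}{2n}+\lambda'\|w\|_1,\tag{2}$$
choosing minimizers with at most $n$ nonzero entries. With $r_j=Q(y_j-X\hat\beta_j)$ and $z_k=Q(x_k-X_{-k}\hat w_k)$, the debiased estimator is
$$\tilde\beta_{jk}=\hat\beta_{jk}+z_k^\top r_j/z_k^\top x_k.\tag{3}$$
This is the Gaussian case of the estimator of Ouyang et al. (2026), with two conventions. The same scores enter both regressions, as at a fixed point of their algorithm. The scores are also unpenalized in both, so that their scale is irrelevant.

Let $\Sigma=\mathrm{Cov}(Z_i)$ and $\Theta=\Sigma^{-1}$. A rule is *valid* if
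$$\sqrt n\,\Theta_{kk}^{-1/2}(\tilde\beta_{jk}-\beta_{jk})\xrightarrow{d}N(0,1)\tag{4}$$
along every sequence of models satisfying Assumption 1 below and every sequence of pairs $(j,k)$. It is *root-$n$ consistent* if the left side is always $O_p(1)$. Both notions concern one coefficient at a time.

### 2.2 Background and Challenges

Suppose all loadings equal one and the score is a weighted average of the responses. There are two sources of bias.

- With spread-out weights, an effect $b$ on $s_q$ responses leaks into the score. It biases the other responses by about $\alpha b$.
- With concentrated weights, the score is noisy. The noise biases every covariate that is correlated with $U$.

Avoiding both requires locating the affected responses. Among $p$ covariates, an effect of order $\{\log p/(ns_q)\}^{1/2}$ can stay hidden. Without the covariates, an effect of order $\{\log(q/s_q)/(ns_q)\}^{1/4}$ can stay hidden. Requiring $\alpha b=o(n^{-1/2})$ in the two cases suggests the two sharp thresholds.

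The difficulty is that a general score is not a weighted average and may depend on all the data. We show that validity forces it to act like one.

## 3 Proposed Algorithms

Below, $C_1$ and then $C_2$ are sufficiently large constants. If a search is infeasible, the output is arbitrary.

### 3.1 Scores That Use the Covariates

**Algorithm 1.**

1. Apply (2)–(3) with $Q=I$. Collect the debiased estimates in $\tilde\Phi\in\mathbb R^{q\times p}$ and the residuals in $\hat F\in\mathbb R^{n\times q}$. Let $V$ contain the top $K$ eigenvectors of $\hat F^\top\hat F$.
2. Put $\eta=\{(q+\log p)/n\}^{1/2}$. For each $k$, let $\hat B_{\cdot k}$ be a vector $b$ of least $\ell_1$ norm such that, for some $a\in\mathbb R^K$,
$$\|\tilde\Phi_{\cdot k}-b-Va\|_\infty\le C_1\lambda,\qquad\|\tilde\Phi_{\cdot k}-b-Va\|\le C_1\eta.$$
3. Output $\hat U=(Y-X\hat B^\top)V$.

Step 1 follows Wang et al. (2017) and Bing et al. (2024). Step 2 is $\ell_1$ error correction (Candès and Randall, 2008), a principle applied to test items by Chen et al. (2023). Its Euclidean constraint pools evidence across responses.

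### 3.2 Covariate-Free Scores

Let $\hat\Psi=Y^\top Y/n$. Both algorithms select a set $T$ of responses and output the first $K$ principal component scores of those responses.

**Algorithm 2 (search).** Put $\tau=C_2\{s_q\log(q/s_q)/n\}^{1/2}$. Choose $T$ of size $q-s_q$ such that $\lambda_{K+1}(\hat\Psi_{JJ})\le1+\tau$ for every $J\subset T$ of size $\lceil C_1s_q\rceil$.

**Algorithm 3 (filter).** Put $\tau=C_2(q/n)^{1/2}$ and start with all responses in $T$. While $|T|>K$ and $\lambda_{K+1}(\hat\Psi_{TT})>1+5\tau$, delete one response at random. The probabilities are proportional to the diagonal of the projection onto the top $K+1$ eigenvectors of $\hat\Psi_{TT}$.

Random spectral filtering is borrowed from robust statistics (Xu et al., 2013; Diakonikolas et al., 2019).

## 4 Theoretical Results

**Assumption 1.** For a fixed constant $M\ge4K$:

(i) The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|v^\top Z_i\|_{\psi_2}\le M\|v\|$ for all $v$. Each row of $\Theta$ has at most $s_p$ nonzero entries.

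(ii) $\max_j\|\gamma_j\|\le M$ and $\lambda_{\min}(\Gamma^\top\Gamma/q)\ge1/M$.

(iii) $\|\beta_j\|_0\le s_p$ and $\|\beta_j\|\le M$ for all $j$, and $S=\{j:\beta_j\ne0\}$ has at most $s_q$ elements.

Part (i) is the usual sparsity of decorrelation vectors, imposed here on the latent variables too. It allows nonlinear dependence between $X$ and $U$. The loadings and the set $S$ are unknown.

**Assumption 2.** $1\le s_q=o(q)$, $q=o(n)$, $p\ge n^2$, and $2\le s_p=o(\sqrt n/\log p)$.

Fix a sufficiently large $C_0=C_0(M,K,K')$. The positive results use $\lambda=\lambda'=C_0(\log p/n)^{1/2}$. The negative results hold for all deterministic $\lambda,\lambda'$ at least this large.

**Theorem 1 (Arbitrary Scores).** *Under Assumptions 1–2, a valid surrogate rule exists if and only if*
$$s_q\log p=o(q^2).\tag{5}$$
*In more detail:*

(i) *Under (5), Algorithm 1 is valid.*

(ii) *If (5) fails, no rule is valid. If $s_q\log p/q^2\to\infty$, no rule is root-$n$ consistent.*

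(iii) *Given $k$, replace $\eta$ by $(q/n)^{1/2}$ in the $k$th program of Algorithm 1. Then (4) holds for this $k$ and every $j$, whether or not (5) holds.*

Part (ii) covers scores from any initializer, penalty or number of iterations, and it holds even when $\Gamma$ is known. When $\log p=O(q)$, condition (5) is automatic, so any vanishing fraction of affected responses is allowed.

**Theorem 2 (Covariate-Free Scores).** *Suppose Assumptions 1–2 hold and $q\gg\sqrt n$. A valid covariate-free rule exists if and only if*
$$ns_q^3\log(q/s_q)=o(q^4).\tag{6}$$
*Under (6), Algorithm 2 is valid.*

Algorithm 2 searches over subsets. To explain this cost, consider testing, from $2n$ independent observations,
$$H_0:N(0,I_q)\quad\text{against}\quad H_1:N(0,I_q+b^2uu^\top),\qquad u=\mathbf 1_S-\alpha\mathbf 1,\quad b^2=\frac{c}{n\alpha^2}.\tag{7}$$
Here $S$ is drawn once, uniformly among sets of size $s_q$, and $c>0$ is fixed. This is a centered sparse PCA problem.

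**Theorem 3 (Computation).** *Suppose Assumptions 1–2 hold and $q\gg\sqrt n$.*

(i) *If $ns_q^2=o(q^3)$, the polynomial-time Algorithm 3 is valid.*

*Now let $K=1$ and $ns_q^2\ge c_1q^3$ for a constant $c_1>0$.*

(ii) *For all $c,\delta>0$, any valid covariate-free rule yields a test for (7) whose error probabilities sum to at most $\delta+o(1)$. The test uses one call of the rule and polynomial additional time.*

(iii) *If $c$ is small enough, every polynomial $f$ of the observations with degree at most $s_q^2/q$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le(\mathrm{Var}_0f)^{1/2}$.*

The degree in (iii) is at least $c_1q^2/n$. Such a bound is standard evidence of computational hardness (Ding et al., 2024), but it is not a proof of hardness.

The lower bounds above use Gaussian $X$ and $U$. The next result uses bounded ones and allows nonlinear links. Let the responses be conditionally independent, with density $\exp\{yw_{ij}-\psi(w_{ij})\}$ and $w_{ij}=U_i+\beta_j^\top X_i$. Assume $\psi$ is finite on $\mathbb R$ and $\psi''>0$, as for logistic and Poisson responses. Let the $X_{ik}$ be independent random signs. Independently, let the $U_i$ have density $\phi(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

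For an unaffected response the population decorrelation vector is zero. The decorrelated score statistic for response 1, with fitted means $f\in\mathbb R^n$, is therefore
$$T_k=x_k^\top(y_1-f)/(\sigma_0\sqrt n),\qquad\sigma_0^2=\mathbb E\psi''(U_i).$$

**Theorem 4 (Generalized Responses).** *Suppose Assumption 2 holds and (5) fails. Let $f$ be any statistic, not depending on $k$, such that $n^{-1}\|f-\psi'(U)\|^2=O_p(s_q/q)$ when $B=0$. Then $T_k$ fails to converge to $N(0,1)$ along some sequence $(B,k)$ in which $\beta_1=0$ and $B$ has $s_q$ nonzero entries, all in one column.*

The accuracy required of $f$ is the rate in Proposition 1 of Ouyang et al. (2026) with $s_p=1$.

Their Theorem 2 has no condition on $s_q$ except through the error $\varepsilon^{(0)}_{nq}$ of the initial scores. That error does not control the leakage.

**Proposition 1.** *Take Gaussian responses with $K=1$, unit loadings, and independent random signs for $U_i$ and $X_{ik}$. Let $p=n^2$, $q=\lfloor n^{3/4}\rfloor$ and $s_q=\lfloor n^{2/3}\rfloor$. Let $\beta_{j1}=q^{-1/2}/\log n$ for $j\le s_q$, with all other effects zero.*

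*The hypotheses of Theorem 2 of Ouyang et al. (2026) hold for their covariate-free initializer, centered, with $\varepsilon^{(0)}_{nq}=q^{-1/2}$. Although $\beta_{q1}=0$, their estimator satisfies $\sqrt n\,\tilde\beta_{q1}\to-\infty$ in probability at every iteration.*

The example uses the actual error of the initializer. It does not contradict their theorem when the larger bound of their Proposition 1 is used for $\varepsilon^{(0)}_{nq}$. Algorithm 1 is valid in this example.

## 5 Discussion and Future Directions

For Gaussian responses, the requirement $q\gg s_q\sqrt n$ can be lowered to (5) and no further, as long as one set of scores is treated as observed. When $q\gg\sqrt n$, improving a covariate-free estimator can reach (6) and no further. These are limits of the surrogate strategy. Theorem 1(iii) shows that they disappear if the scores may depend on the tested covariate.

Our constructions are proved only for Gaussian responses with known variance. Matching Theorem 4 for binary responses remains open, as does the covariate-free case with $q=O(\sqrt n)$. The necessity of the polynomial-time threshold rests on the hardness of (7).

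# Supplementary Material

We use Bernstein's inequality and Gaussian norm bounds without comment. We also use covariance concentration (Vershynin, 2018, Theorem 4.6.1): for isotropic sub-Gaussian vectors in $\mathbb R^m$ and $m+t\le n$, the sample covariance has operator error at most $C\{(m+t)/n\}^{1/2}$ with probability at least $1-2e^{-t}$.

## A Sufficient Conditions for Validity

In Sections A and B, $\lambda=\lambda'=C_0(\log p/n)^{1/2}$. Thus $s_p\lambda\to0$ and $s_p\lambda^2=o(n^{-1/2})$. Let $W^*=\Gamma(\Gamma^\top\Gamma)^{-1}$ and $P_\Gamma=W^*\Gamma^\top$. The rows of $W^*$ are $O(1/q)$.

**Lemma A1.** *Suppose that w.h.p., for an invertible $G$,*
$$\hat UG=U+EW+XH+R_0,\qquad\Gamma^\top W=I.$$
*Let $W'=W-W^*$. Then (4) holds for $(j,k)$ if*
$$\|W'\|^2=o_p\Big(\frac1{q+\sqrt n}\Big),\quad\|W'_{j\cdot}\|+\|H_{k\cdot}\|=o_p(n^{-1/2}),\quad\|H\|_1=O_p(s_p\lambda),\quad\|R_0\|=o_p(1).$$

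*Proof.* Moving $x_kH_{k\cdot}$ into $R_0$, we may assume $H_{k\cdot}=0$.

*Step 1: an exact regression.* Put $\bar U=U+EW^*$, $\bar Z=[X,\bar U]$ and $E_\perp=E(I-P_\Gamma)$. Then $E_\perp$ is independent of $\bar Z$, and
$$y_j=X\beta_j+\bar U\gamma_j+\epsilon,$$
where $\epsilon$ is column $j$ of $E_\perp$. Its entries have variance $1-O(1/q)$.

By the Woodbury formula, the precision matrix $\bar\Theta$ of a row of $\bar Z$ has $(K+1)s_p$-sparse rows, and $\|\bar\Theta-\Theta\|=O(1/q)$. Write the population regression of $x_k$ on the other columns as $x_k=X_{-k}w_X+\bar Uw_U+z^*$. Its coefficient vector is $O(s_p)$-sparse and has bounded norm. The entries of $z^*$ have variance $1/\bar\Theta_{kk}$.

Let $R=EW'+R_0=E_\perp W'+R_0$. We have
$$\max_l\|E_\perp^\top\bar Z_{\cdot l}\|=O_p(\sqrt{n(q+\log p)}),\qquad\|E_\perp^\top z^*\|+\|E^\top E-nI\|=O_p(\sqrt{nq}).$$
In particular, $\epsilon^\top EW'=nW'_{j\cdot}+O_p(\sqrt{nq})\|W'\|$. The hypotheses now give
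$$\|\bar Z^\top R\|_{\max}=o_p(n\lambda),\qquad\|R^\top[R,\epsilon,z^*]\|=o_p(\sqrt n).\tag{8}$$

*Step 2: the lasso errors.* Put $\check Z=[X,\bar U+R]$, omitting $x_k$ in the second regression. Each response in (2) has the form $\check Z\vartheta+\zeta$, with errors $\zeta_1=\epsilon-R\gamma_j$ and $\zeta_2=z^*-Rw_U$ respectively. By (8), $\|\check Z^\top\zeta\|_\infty\le n\lambda/4$ w.h.p. Also $\check Z^\top\check Z/n$ is entrywise within $O_p(\lambda)$ of a matrix with eigenvalues at least $1/M$.

In these coordinates the penalty is $\lambda\|\vartheta_X-H\vartheta_U\|_1$. Let $\Delta$ be the estimation error, and let $J$ consist of the support of $\vartheta_X$ and the latent coordinates. When $\|H\|_1\le1$, comparing objective values gives
$$\frac{\|\check Z\Delta\|^2}{2n}+\frac34\lambda\|\Delta\|_1\le2\lambda\|\Delta_J\|_1+2\lambda\|H\vartheta_U\|_1.$$
If $\|\Delta_J\|_1\le\|H\vartheta_U\|_1$, the right side is $O_p(s_p\lambda^2)$. Otherwise $\|\Delta\|_1\le6\|\Delta_J\|_1\lesssim\sqrt{s_p}\|\Delta\|$, and $s_p\lambda\to0$ gives $\|\check Z\Delta\|^2\gtrsim n\|\Delta\|^2$. In both cases,
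$$\|\Delta\|_1=O_p(s_p\lambda),\qquad\|\check Z\Delta\|^2=O_p(ns_p\lambda^2).\tag{9}$$

*Step 3: debiasing.* Since $z_k$ is orthogonal to $\hat U$,
$$(z_k^\top x_k)(\tilde\beta_{jk}-\beta_{jk})=z_k^\top\zeta_1+z_k^\top X_{-k}(\beta_j-H\gamma_j-\hat\beta_j)_{-k}.$$
The optimality conditions give $\|X_{-k}^\top z_k\|_\infty\le n\lambda$, so the last term is $o_p(\sqrt n)$. By (8) and (9),
$$z_k^\top\zeta_1=\zeta_2^\top\zeta_1+o_p(\sqrt n)=z^{*\top}\epsilon+o_p(\sqrt n).$$
Finally, $z_k^\top x_k=\|z_k\|^2+n\lambda\|\hat w_k\|_1=n/\Theta_{kk}+o_p(n)$. Given $z^*$, the variable $z^{*\top}\epsilon$ is Gaussian, and (4) follows. ∎

**Lemma A2.** *Suppose a symmetric matrix with bounded entries equals $\Gamma\Sigma_0\Gamma^\top+N$, where $\Sigma_0$ has eigenvalues of order one and $\|N\|=o(q)$. Let $V$ hold its top $K$ eigenvectors, and put $W=V(\Gamma^\top V)^{-1}$. Then*
$$\|(\Gamma^\top V)^{-1}\|+\max_j\|V_{j\cdot}\|\lesssim q^{-1/2},\qquad\max_j\|W_{j\cdot}\|\lesssim q^{-1},\qquad\|W-W^*\|\lesssim\|N\|q^{-3/2}.$$

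*Proof.* The top $K$ eigenvalues have order $q$, and the Davis–Kahan theorem gives $\|(I-P_\Gamma)V\|\lesssim\|N\|/q$. This bounds $(\Gamma^\top V)^{-1}$ and $W-W^*=(I-P_\Gamma)W$. The row bounds follow from the eigenvector equation, since each row of the matrix has norm $O(\sqrt q)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1(i) and (iii)

Write the population regression of $U$ on $X$ as $U=XA+\Xi$. The matrix $A=-\Theta_{XU}\Theta_{UU}^{-1}$ has bounded norm and at most $Ks_p$ nonzero rows. The rows of $\Xi$ have covariance $\Theta_{UU}^{-1}$. Hence
$$Y=X\Phi^\top+F,\qquad\Phi=B+\Gamma A^\top,\qquad F=\Xi\Gamma^\top+E.$$
The rows of $\Phi$ and of $\Sigma_{XX}^{-1}$ are $(K+1)s_p$-sparse. The argument for (9), without scores, therefore applies to all regressions in Step 1 of Algorithm 1 on one event of probability tending to one. The bounds below hold w.h.p., uniformly in $j$ and $k$:
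$$\|\hat F^\top\hat F-F^\top F\|_{\max}=o(\sqrt n),\qquad\tilde\Phi_{jk}-\Phi_{jk}=\frac{z_k^\top F_{\cdot j}}{z_k^\top x_k}+o(n^{-1/2}),\qquad\|z_k\|^2\le z_k^\top x_k\asymp n.$$
Here $z_k$ depends only on $X$, so $E^\top z_k$ is conditionally Gaussian. Thus
$$\tilde\Phi_{\cdot k}=B_{\cdot k}+\Gamma a_k+\nu_k,\qquad\|a_k\|\lesssim1,\quad\|\nu_k\|_\infty\lesssim\lambda,\quad\|\nu_k\|\lesssim\eta.$$

Next, $\hat F^\top\hat F/n-I=\Gamma\Sigma_0\Gamma^\top+N$, where $\Sigma_0=\Xi^\top\Xi/n$, $\|N\|\lesssim q/\sqrt n$ and $\|N\|_{\max}\lesssim\lambda$. Lemma A2 gives $\|W-W^*\|\lesssim(nq)^{-1/2}$.

By the eigenvector equation, the columns of $\Gamma+NV(\Sigma_0\Gamma^\top V)^{-1}$ lie in the span of $V$. The second summand has norm $O(\sqrt{q/n})$ and rows of norm $O(\lambda)$. So $B_{\cdot k}$ is feasible in Step 2 for every $k$.

Let $h=\hat B_{\cdot k}-B_{\cdot k}$, and let $S_k$ be the support of $B_{\cdot k}$, of size $t_k\le s_q$. Feasibility gives $h=Va+\nu$ with $\|\nu\|_\infty\lesssim\lambda$ and $\|\nu\|\lesssim\eta$. Minimality and the row bound on $V$ give
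$$\|h\|_1\le2\|h_{S_k}\|_1\lesssim\|\nu_{S_k}\|_1+t_kq^{-1/2}\|a\|,\qquad\|a\|\lesssim q^{-1/2}\|h\|_1+\|\nu\|.$$
Since $t_k=o(q)$, it follows that $\|h\|_1\lesssim\min(t_k\lambda,\sqrt{t_k}\,\eta)$.

Now $\hat U(\Gamma^\top V)^{-1}=U+EW+XH$ with $H=(B-\hat B)^\top W$. Using $\sum_kt_k\le s_qs_p$,
$$\|H\|_1\lesssim\alpha s_p\lambda,\qquad n\|H_{k\cdot}\|^2\lesssim\frac{ns_q\eta^2}{q^2}=\alpha+\frac{s_q\log p}{q^2}.$$
Lemma A1 proves (i).

For a single given $k$, we have $\|\nu_k\|\lesssim\sqrt{q/n}$ w.h.p. The smaller radius is then feasible for that column and gives $n\|H_{k\cdot}\|^2\lesssim\alpha$. This proves (iii). ∎

### B.2 Sufficiency in Theorem 2, and Theorem 3(i)

Let $L=[B,\Gamma]$ and $\Psi=\mathbb E\hat\Psi=I+L\Sigma L^\top$. The whitened rows of $Y$ are uniformly sub-Gaussian.

**Lemma B1.** *Let $q\gg\sqrt n$. If a random set $T$ satisfies $|T^c|=o_p(q)$ and $\|B_T\|^2=o_p\{q^2/(ns_q)\}$, its principal component scores are valid.*

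*Proof.* Pad $\hat\Psi_{TT}$ with zeros. Its entries are bounded w.h.p. They are uniformly within $o_p(1)$ of those of $\Gamma\Sigma_{UU}\Gamma^\top$, except on the diagonal and in the rows and columns of $S\cup T^c$. Lemma A2 therefore applies, and $W$ meets the conditions of Lemma A1.

The rescaled scores are $YW=U+EW+R_0$ with $R_0=XB^\top W$. The row space of $B$ has dimension $o(n)$, so $\|Xa\|\lesssim\sqrt n\|a\|$ on that space w.h.p. Since $W$ vanishes outside $T$,
$$\|R_0\|\lesssim\sqrt n\,\|B_T\|\,\|W_S\|\lesssim\sqrt{ns_q}\,\|B_T\|/q=o_p(1).\qquad∎$$

**Lemma B2.** *If $\Gamma_{J\setminus S}^\top\Gamma_{J\setminus S}\succeq s_qI$ and $|J|>K$, then $\lambda_{K+1}(\Psi_{JJ})-1\gtrsim\min(1,\|B_J\|^2)$.*

*Proof.* Let $a$ be a top right singular vector of $B_J$. For $(t,g)\in\mathbb R^{1+K}$, put $\omega=\|tB_Ja+\Gamma_Jg\|$. The rows outside $S$ give $\sqrt{s_q}\|g\|\le\omega$. The rows in $S$ then give $|t|\|B_J\|\le(1+M)\omega$. So the $(K+1)$st singular value of $L_J$ is at least a constant times $\min(1,\|B_J\|)$. ∎

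*Algorithm 2.* By a union bound, w.h.p.
$$(1-\tau)\Psi_{JJ}\preceq\hat\Psi_{JJ}\preceq(1+\tau)\Psi_{JJ}\tag{10}$$
for all $J$ of the stated size. Any $q-s_q$ unaffected responses are then feasible.

Let $T$ be the selected set. Any $q-o(q)$ rows of $\Gamma$ have Gram matrix at least $qI/(2M)$. By the Cauchy–Binet formula, they include $K$ rows whose determinant, and hence least singular value, is bounded away from zero. Extract $O(s_q)$ disjoint such groups from $T\setminus S$ and add $T\cap S$. For large $C_1$, this gives an admissible $J\supset T\cap S$ to which Lemma B2 applies.

By (10), $\|B_T\|^2\lesssim\tau$. Condition (6) says exactly that $\tau=o\{q^2/(ns_q)\}$, so Lemma B1 applies.

*Algorithm 3.* With its value of $\tau$, (10) holds for all $J$ w.h.p. Condition on data for which this is so. Put $\hat N=I-\hat\Psi_{TT}^{-1}$ and $N=I-\Psi_{TT}^{-1}$. Since $\Psi_{TT}\succeq I$, we have $\|\hat N-N\|\le2\tau$. The range of $N$ lies in the orthogonal sum
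$$\mathcal S=\mathrm{col}(\Gamma_{T\setminus S})\oplus\mathbb R^{T\cap S}.$$

Before the algorithm stops, the eigenvalues of $\hat N$ on the top $(K+1)$-dimensional eigenspace are at least $4\tau$. Every unit vector $v$ in that space is $\hat Nv'$ with $\|v'\|\le1/(4\tau)$, and so lies within $1/2$ of $\mathcal S$. Choose $v$ orthogonal to the first summand of $\mathcal S$. Then $\|v_{T\cap S}\|^2\ge3/4$.

Each deletion thus removes an element of $S$ with probability at least $3/\{4(K+1)\}$. The expected number of deletions is $O(s_q)$. At termination, Lemma B2 with $J=T$ gives $\|B_T\|^2\lesssim\tau$ w.h.p. Lemma B1 applies when $ns_q^2=o(q^3)$. ∎

## C Proofs of the Lower Bounds

For Theorems 1–3 it suffices to take $K=1$ and $\Gamma=\mathbf 1$. For larger $K$, split the responses into $K$ nearly equal blocks with independent factors, and regard all but one block as randomization.

Validity along all sequences is equivalent to uniform validity. It therefore persists when the model or the indices are random, and the same holds for root-$n$ consistency. In Sections C.1–C.3, the index $j$ is uniform and independent of everything else.

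### C.1 Three Lemmas and a Planted Model

**Lemma C1.** *Let $T=\sigma N+m$, where $N\sim N(0,1)$ is independent of the random pair $(\sigma,m)$.*

(a) *If $T=O_p(1)$, then $m=O_p(1)$.*

(b) *If $T\to N(0,1)$ in distribution and $\sigma\ge1-o_p(1)$, then $m=o_p(1)$.*

*Proof.* Symmetry gives $P(|m|>t)\le2P(|T|>t)$, which proves (a). For (b), the conditional probability of $|T|\le1$ is at most $P(|N|\le1)+o_p(1)$. On $\{|m|>\delta\}$ it is smaller by an amount depending only on $\delta$. ∎

Let $P_0$ be the model $Y=U\mathbf 1^\top+E$ with $U,X,E$ independent and standard Gaussian. Define
$$\bar y=Y\mathbf 1/q,\qquad D=Y-\bar y\mathbf 1^\top,\qquad g_j=d_j-r_j,\qquad v_j=\mathbf 1/q+D^\top g_j/n,$$
where $d_j$ is column $j$ of $D$. Since $D\mathbf 1=0$,
$$\mathbf 1^\top v_j=1,\qquad\|v_j\|^2\le1/q+\|D\|^2\|g_j\|^2/n^2.\tag{11}$$
The vector $v_j$ plays the role of the weights in Section 2.2. The next lemma shows that concentrated weights leave a residual correlated with $\bar y$.

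**Lemma C2.** *Under $P_0$, every rule satisfies*
$$\|g_j\|^2\le2\bar y^\top r_j+O_p(n/q).$$
*The same holds if $r_j$ is replaced throughout by $Qy_j$.*

*Proof.* The optimality conditions give $r_j^\top(y_j-r_j)=n\lambda\|\hat\beta_j\|_1$. Since $y_j-r_j=\bar y+g_j$,
$$\bar y^\top r_j=n\lambda\|\hat\beta_j\|_1+\|g_j\|^2-d_j^\top g_j.\tag{12}$$
The vector $h=g_j-X\hat\beta_j$ lies in the span of $\hat U$ and $\bar y$. Thus $D^\top h$ lies in a subspace of $\mathbb R^q$ of dimension at most $K'+1$ that does not depend on $j$. Let $\ell_j$ be the $j$th diagonal entry of the projection onto that subspace. Then $\ell_j=O_p(1/q)$ and $|d_j^\top h|\le\ell_j^{1/2}\|D^\top h\|$. Consequently,
$$|d_j^\top g_j|\le\ell_j^{1/2}\|D\|\|g_j\|+\Big(\|X^\top D\|_{\max}+\ell_j^{1/2}\max_k\|D^\top x_k\|\Big)\|\hat\beta_j\|_1.$$
We have w.h.p. $\|D\|\le2\sqrt n$, $\|X^\top D\|_{\max}\le n\lambda/4$ and
$$\max_k\|D^\top x_k\|\lesssim\sqrt{n(q+\log p)}=o(\sqrt q\,n\lambda).$$
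Hence $|d_j^\top g_j|\le\|g_j\|^2/2+2n\ell_j+n\lambda\|\hat\beta_j\|_1$ w.h.p. Substitute this into (12). For $Qy_j$, use the same argument with $\hat\beta_j=0$. ∎

The next lemma says that a statistic cannot adapt to a covariate hidden among many others.

**Lemma C3.** *Let $x\in\mathbb R^n$ have marginal law $\nu$ and conditional density $\mathcal L(\cdot\mid Y)$ with respect to $\nu$. Suppose $\mathbb E\int\mathcal L^2d\nu\le p^{1/4}$. Compare two experiments with the same law of $Y$.*

(I) *An index $k$ is uniform, $x_k=x$, and the other columns of $X$ are independent draws from $\nu$.*

(II) *All columns of $X$ are independent draws from $\nu$, independent of $Y$. A further vector $x'$ is drawn from the law of $x$ given $Y$.*

*For any statistic $r=r(Y,X)\in\mathbb R^n$, the Kolmogorov distance between the law of $x_k^\top r$ in (I) and that of $x'^\top r$ in (II) is $O(p^{-1/8})$. In (I), any data-dependent set of at most $n$ indices contains $k$ with probability at most $p^{-1/8}$.*

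*Proof.* By a change of measure,
$$P_{\rm I}(x_k^\top r\le t)=\mathbb E_{\rm II}\Big[\frac1p\sum_{l=1}^p\mathcal L(x_l\mid Y)\,1\{x_l^\top r\le t\}\Big].$$
Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. Given $Y$, apply the maximal inequality for a VC class with envelope $\mathcal L$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). It bounds the expected supremum, over half-spaces, of the deviation of this average from its mean by $C(np^{-1}\int\mathcal L^2d\nu)^{1/2}$. That mean is the conditional probability that $x'$ lies in the half-space. Since $n\le p^{1/2}$, the first claim follows.

The same change of measure and the Cauchy–Schwarz inequality bound the second probability by $(np^{-1}\mathbb E\int\mathcal L^2d\nu)^{1/2}$. ∎

*The planted model.* Let $S$ and $u$ be as in (7). For independent standard Gaussian $U_0$ and $x$, put
$$Y=U_0\mathbf 1^\top+b\,xu^\top+E,\qquad b^2s_q\to0.\tag{13}$$
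Take $x_k=x$ and let the other covariates be independent standard Gaussian. This is model (1) with $U=U_0-\alpha bx$ and effect $b$ on the responses in $S$. Assumption 1 holds, $\Theta_{kk}\to1$, and $j\notin S$ w.h.p.

With $\theta=b^2\|u\|^2\to0$,
$$x\mid Y,S\sim N\{\mu,I/(1+\theta)\},\qquad\mu=bDu/(1+\theta).$$
For $j\notin S$, we have $u^\top D^\top d_j/n=-(1+\theta)\alpha+O_p(\sqrt{s_q/n})$. Also $u^\top D^\top g_j/n=\mathbf 1_S^\top v_j-\alpha$. Therefore
$$\mu^\top r_j/\sqrt n=-\{1+o(1)\}\sqrt n\,b\,\{\mathbf 1_S^\top v_j+o(\alpha)\}+o_p(1).\tag{14}$$
With the same formula for $\mu$, (14) also holds when $Y$ follows $P_0$.

### C.2 Proof of Theorem 1(ii)

Pass to a subsequence on which $s_q\log p\gtrsim q^2$. Then $(\log p)^{-1/2}\lesssim\sqrt{s_q}/q\le\alpha$. Suppose the rule is root-$n$ consistent.

*Step 1: the estimator for a hidden covariate.* Suppose $(Y,x)$ has i.i.d. centered Gaussian rows and $x\sim N(0,I)$. Suppose also that $x\mid Y\sim N\{\mu,(1-\rho^2)I\}$ with $n\rho^2\le(\log p)/8$. Then $\mathbb E\int\mathcal L^2d\nu=(1-\rho^2)^{-n}\le p^{1/4}$, so Lemma C3 applies.

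In experiment (I), $\hat\beta_{jk}=0$ w.h.p. Apply the lemma to each vector of an orthonormal basis for the columns of $\hat U$. Since $\|\mu\|^2\le\log p$ w.h.p., we obtain $\|(I-Q)x_k\|\le2\sqrt{K'\log p}$ w.h.p. It follows that
$$\max_{l\ne k}|x_l^\top Qx_k|\le(3+4\sqrt{K'})\sqrt{n\log p}<n\lambda'.$$
Thus $\hat w_k=0$ w.h.p., and $\sqrt n\,\tilde\beta_{jk}=\{1+o_p(1)\}x_k^\top r_j/\sqrt n$. By Lemma C3, the law of $x_k^\top r_j/\sqrt n$ is asymptotically that of
$$\mu^\top r_j/\sqrt n+\{(1-\rho^2)\|r_j\|^2/n\}^{1/2}N,\tag{15}$$
computed with $X$ independent of $Y$.

*Step 2: the weights are spread out.* Take $B=0$, and let $x$ have correlation $a=\{\log p/(8n)\}^{1/2}$ with $U$. Then $\mu=aq\bar y/(q+1)$, and the data in experiment (II) follow $P_0$.

Lemma C1(a) and (15) give $\bar y^\top r_j=O_p(n/\sqrt{\log p})=O_p(n\alpha)$. By Lemma C2, $\|g_j\|^2=O_p(n\alpha)$. With (11), this shows that under $P_0$
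$$\|v_j\|^2=O_p(\alpha),\qquad\|r_j\|^2/n\xrightarrow{p}1.\tag{16}$$

*Step 3: spread-out weights leak.* Take (13) with $b^2=\log p/(8ns_q)$, and apply Step 1 for each $S$. The Kullback–Leibler divergence of the law of $Y$ from its law under $P_0$ is at most $n\theta^2/4\le(\log p)^2/n\to0$. We may therefore evaluate (15) under $P_0$, with $S$ independent of the data.

Given $v_j$, the variable $\mathbf 1_S^\top v_j$ has mean $\alpha$ and variance at most $\alpha\|v_j\|^2$. By (16) and the Paley–Zygmund inequality,
$$\liminf P(\mathbf 1_S^\top v_j\ge\alpha/2)>0.\tag{17}$$
By (14), with probability bounded away from zero, the shift in (15) has magnitude at least a constant times
$$\sqrt n\,b\,\alpha=\{s_q\log p/(8q^2)\}^{1/2}.$$
By Lemma C1(b), the rule is not valid. If this quantity diverges, Lemma C1(a) contradicts root-$n$ consistency. ∎

### C.3 Proof of Theorem 3(ii)–(iii) and Necessity in Theorem 2

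*Proof of Theorem 3(ii).* Let the rule be covariate-free and valid. In this proof, $r_j$ denotes $Qy_j$, and $g_j,v_j$ are defined from it. They are computable from $Y$ alone.

Suppose $x_2,\dots,x_p$ are standard Gaussian and independent of $(Y,x_1)$. The lasso restricted to $x_1$ has a residual of norm at most $\|y_j\|$ that is independent of those columns. The remaining optimality conditions thus hold strictly w.h.p. For the same reason, $\hat w_1=0$. Hence w.h.p.
$$\tilde\beta_{j1}=x_1^\top r_j/x_1^\top Qx_1.\tag{18}$$

*Null responses.* Let $Y$ follow $P_0$, and let $x_1$ be $U$ plus independent standard Gaussian noise. Then $\Theta_{11}=1$, and given $Y$,
$$x_1\sim N\Big(\frac q{q+1}\bar y,\ \frac{q+2}{q+1}I\Big).$$
Since $x_1^\top Qx_1\le3n$ w.h.p., (18) and Lemma C1(a) give $\bar y^\top r_j=O_p(\sqrt n)$. Lemma C2 gives $\|g_j\|^2=o_p(n)$.

Because $Q\bar y=-Qg_j$, both $x_1^\top Qx_1/n$ and $\|r_j\|^2/n$ tend to one. Lemma C1(b) now improves the bound to $\bar y^\top r_j=o_p(\sqrt n)$. By Lemma C2, (11) and $q\gg\sqrt n$,
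$$\sqrt n\,\|v_j\|^2\xrightarrow{p}0.\tag{19}$$

*Planted responses.* Take (13) with $x_1=x$ and $b$ as in (7). This is allowed because $b^2s_q\le c\alpha/c_1\to0$. We have $\|(I-Q)x\|\le\|\mu\|+O_p(1)=o_p(\sqrt n)$, so $x^\top Qx/n\to1$.

Moreover, $\sum_l\|(I-Q)d_l\|^2\le K'\|D\|^2=O_p(n)$. Thus $d_j^\top r_j=n+o_p(n)$, and $\|r_j\|^2/n\ge1-o_p(1)$. Lemma C1(b), (14) and $\sqrt n\,b\alpha=\sqrt c$ give $\mathbf 1_S^\top v_j=o_p(\alpha)$. Since $u^\top v_j=\mathbf 1_S^\top v_j-\alpha$,
$$nb^2(u^\top v_j)^2\xrightarrow{p}c.\tag{20}$$

*The test.* Add $U_0\mathbf 1^\top$, with fresh Gaussian $U_0$, to the first $n$ observations in (7), and compute $v=v_j$. Let $Y'$ contain the other $n$ observations. For a fixed $\kappa>0$, reject if
$$\sqrt n\|v\|^2>\kappa\qquad\text{or}\qquad\|Y'v\|^2-n\|v\|^2>c/2.$$
Given $v$ and $S$, the variable $\|Y'v\|^2$ is distributed as $\{\|v\|^2+b^2(u^\top v)^2\}\chi_n^2$, with $b=0$ under $H_0$. By (19), the type I error tends to zero. By (20) and Chebyshev's inequality, the type II error is at most $8\kappa^2/c^2+o(1)$. Choose $\kappa$ small. ∎

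*Necessity in Theorem 2.* Suppose $ns_q^3\log(1/\alpha)\ge c_2q^4$ along a subsequence. Then $ns_q^2/q^3\to\infty$, so the reduction applies. We bound the power of any test by the second moment method, as in Berthet and Rigollet (2013).

Let $S'$ be an independent copy of $S$, and put $\xi=|S\cap S'|-\alpha s_q$. The likelihood ratio $\Lambda$ for (7) satisfies
$$\mathbb E_0\Lambda^2=\mathbb E(1-b^4\xi^2)^{-n}\le\mathbb E\exp(2nb^4\xi^2).$$
By Hoeffding (1963, Theorem 4), $\xi$ is dominated in convex order by a centered Binomial$(s_q,\alpha)$ variable. A centered Bernoulli$(\alpha)$ variable has sub-Gaussian variance proxy $(1-2\alpha)/[2\log\{(1-\alpha)/\alpha\}]$ (Kearns and Saul, 1998). So $\xi$ has variance proxy at most $s_q/\log(1/\alpha)$ for large $n$.

Since $nb^4\le c^2\log(1/\alpha)/(c_2s_q)$, we get $\mathbb E_0\Lambda^2\le(1-4c^2/c_2)^{-1/2}\le2$ for small $c$. The errors of any test then sum to at least $1/2$. By Theorem 3(ii), no valid covariate-free rule exists. ∎

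*Proof of Theorem 3(iii).* By Bandeira et al. (2020), the projection of $\Lambda$ onto polynomials of degree at most $t$ has squared $L^2(H_0)$ norm
$$\sum_{0\le m\le t/2}\binom{n+m-1}{m}b^{4m}\,\mathbb E\xi^{2m}.$$
Take $t=\alpha s_q$. For $m\ge1$ in this range, Bernstein's inequality gives $\mathbb E\xi^{2m}\le(Cm\alpha s_q)^m$, and the binomial coefficient is at most $(2en/m)^m$. The $m$th term is therefore at most $(C'nb^4\alpha s_q)^m\le(C'c^2/c_1)^m$. For small $c$, the nonconstant terms sum to at most one. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.4 Proof of Theorem 4

Pass to a subsequence with $s_q\log p\gtrsim q^2$, so that $q\lesssim\log p=o(\sqrt n)$. Let $P_0$ now be the model of Theorem 4 with $B=0$. Choose $S$ and $k$ uniformly, and give covariate $k$ the effect $b$ on $S$. Here $\theta:=b^2s_q=c\log p/n$ for a small constant $c$. Note that $1\notin S$ w.h.p.

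*Step 1: one subject.* Under $P_0$, put $\hat m=\mathbb E\{\psi'(U)\mid Y\}$, $\epsilon=Y-\psi'(U)\mathbf 1$ and $d=Y-\hat m\mathbf 1=\mathbb E(\epsilon\mid Y)$. Orthogonality gives
$$\mathbb E\,dd^\top=\sigma_0^2I-\omega\mathbf 1\mathbf 1^\top,\qquad\omega=\mathbb E\{\psi'(U)-\hat m\}^2.$$
Integration by parts gives $\mathbf 1^\top d=-\mathbb E\{\phi'(U)/\phi(U)\mid Y\}$, whose second moment is bounded. Hence $\omega=\sigma_0^2/q+O(q^{-2})$.

Given $U$ and $x=\pm1$, the likelihood ratio against $P_0$ is
$$\Lambda_\pm=\exp\sum_{l\in S}\{\pm by_l-\psi(U\pm b)+\psi(U)\}.$$
Given $U$, it satisfies
$$\mathbb E\Lambda_\pm^2=\exp[s_q\{\psi(U\pm2b)-2\psi(U\pm b)+\psi(U)\}],\qquad\mathbb E\Lambda_\pm\mathbf 1_S^\top\epsilon=s_q\{\psi'(U\pm b)-\psi'(U)\}.$$
Taylor expansion yields $\mathbb E(\Lambda_\pm-1\mp b\mathbf 1_S^\top\epsilon)^2=O(\theta^2)$, because the terms in $s_qb^2$ and $s_qb^3$ cancel.

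Condition on $Y$. The marginal likelihood ratio of $Y$ is then $1+O(\theta)$ in $L^2(P_0)$. The posterior mean $\mu$ of $x$ is bounded by one, so it equals $b\mathbf 1_S^\top d+O(\theta)$ in $L^2(P_0)$. In particular, $\mathbb E\mu^2=O(\theta)$ under either law.

*Step 2: hiding the covariate.* For $n$ subjects, $\mathbb E\int\mathcal L^2d\nu=(1+\mathbb E\mu^2)^n\le p^{1/4}$ when $c$ is small. Apply Lemma C3 to $r=y_1-f$. Since $n\theta^2\to0$, we may then let $(Y,X)$ follow $P_0$, independently of $S$.

We have $r=y_1-\psi'(U)+o_p(\sqrt n)$ in norm. By Lindeberg's theorem, the conditional law of $(x'-\mu)^\top r/(\sigma_0\sqrt n)$ tends to $N(0,1)$. As in Lemma C1(b), it remains to show that $\mu^\top r/\sqrt n$ does not tend to zero in probability.

*Step 3: the shift.* Stack the vectors $d$ as the rows of $D$. Put $g=f-\hat m$ and $v=\sigma_0^2\mathbf 1/q+D^\top g/n$. Then $\|g\|^2=O_p(n\alpha)$ and $\|D\mathbf 1\|^2=O_p(n)$. Also $\|D\|^2=O_p(n)$, because $D^\top D/n$ is within $O_p(q/\sqrt n)$ of its mean in Frobenius norm.

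Thus $\mathbf 1^\top v=\sigma_0^2+o_p(1)$ and $\|v\|^2=O_p(\alpha)$. As in (17), $\mathbf 1_S^\top v\ge\sigma_0^2\alpha/3$ with probability bounded away from zero.

For $1\notin S$, Jensen's inequality gives $\mathbb E(\mathbf 1_S^\top d)^2d_1^2=O(s_q)$. Hence $\mathbf 1_S^\top D^\top D_{\cdot1}/n=-s_q\omega+O_p(\sqrt{s_q/n})$. Using $r=D_{\cdot1}-g$ and $\|\mu-bD\mathbf 1_S\|=O_p(\sqrt n\,\theta)=o_p(1)$, we obtain
$$\mu^\top r/\sqrt n=-\sqrt n\,b\{\mathbf 1_S^\top v+o(\alpha)\}+o_p(1).$$
Since $\sqrt n\,b\alpha\gtrsim1$, the claim follows. ∎

## D Proof of Proposition 1

Write $b=q^{-1/2}/\log n$. Let $Y_c$ be the column-centered response matrix, and let $v$ be its top right singular vector. Entrywise, $Y_c^\top Y_c/n=\mathbf 1\mathbf 1^\top+I+o_p(1)$ uniformly. With the appropriate sign, the eigenvector equation gives $\max_l|\sqrt q\,v_l-1|=o_p(1)$.

The covariate-free least squares fit consists of the column means, $\hat\Gamma=\sqrt q\,v$ and $\hat U=Y_cv/\sqrt q$. All entries are bounded by a constant w.h.p., so this fit solves the constrained initialization problem of Ouyang et al. (2026). Moreover,
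$$\|Y_cv/(\mathbf 1^\top v)-U\|=O_p(\sqrt{n/q}),$$
so their Assumption 3 holds with $\varepsilon^{(0)}_{nq}=q^{-1/2}$.

The information matrix is the identity, the decorrelation vector is zero, and $s_p=1$. Their Assumptions 1–2 hold, and their scaling condition reduces to $\sqrt{n\log n}/q\to0$. Both of their penalties have order at least $q^{-1/2}$.

Let $r_l$ be column $l$ of $Y_c(I-vv^\top)$. For $k\ge2$, $x_k$ is independent of $Y$, so $|x_k^\top r_l|/n=O_p(\sqrt{\log n/n})$ uniformly. Since $x_1^\top Y_c/n=b\mathbf 1_S^\top+O_p(\sqrt{\log n/n})$ entrywise,
$$x_1^\top r_l/n=b\,[1\{l\in S\}-\alpha\{1+o_p(1)\}]+O_p(\sqrt{\log n/n}).$$
All these quantities are $o_p(q^{-1/2})$. The lasso update therefore returns $\hat B=0$ and the same $\hat\Gamma$, and the latent update returns the same $\hat U$. The initializer is thus a fixed point w.h.p.

The inner products of $x_1$ with the other regressors are $o_p(nq^{-1/2})$, so the estimated decorrelation vector is also zero. Hence, at every iteration,
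$$\sqrt n\,\tilde\beta_{q1}=x_1^\top r_q/\sqrt n=-\{1+o_p(1)\}\,n^{1/24}/\log n.\qquad∎$$
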